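# The sharp interface limit of cubic regularization with an $L^3$ error model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the path along which cubic regularization minimizes the Allen–Cahn energy on the $d$-dimensional torus, if the regularization term is $\|\cdot\|_{L^3}^3$ and its parameter $\omega>24$ is fixed. As the interface width $\varepsilon$ tends to zero, the iterates converge to motion by the *square root* of mean curvature, one iteration corresponding to the time $\varepsilon^{3/2}$. Convergence holds in the level set sense, and thus through singularities. With global model minimizers as steps, any continuous initial guess with values in $[-1,1]$ is admitted. If one phase has a well-defined extinction time $T$, the method needs $(T+o(1))\varepsilon^{-3/2}$ iterations. With the energy norm in place of $L^3$, and a parameter for which the model is still an upper bound, removing a droplet takes at least $c\,\varepsilon^{-(d+5)/4}$ iterations.

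**AMS MSC 2020:** 49M15, 90C26, 35B25, 53E10

**Keywords:** cubic regularization, optimization in function space, Allen–Cahn energy, power mean curvature flow

## 1 Introduction

A cubic regularization method adds a third order term $\frac\omega6R$ to the quadratic Taylor model of a functional and moves to a minimizer of the sum. The idea goes back to Griewank [17] and was developed in [18, 21, 8]. Usually $R$ is the cube of the norm of the underlying space. Schiela [20] pointed out that in function space this may describe the Taylor remainder poorly, and proved convergence for a large class of weaker terms. For semi-linear elliptic energies he recommends the $L^3$-norm instead of the $H^1$-norm. Worst-case complexity bounds for non-Euclidean norms can be found in [15, 16].

These results say that the derivative becomes small. They do not say how the choice of $R$ affects the path of the iterates, and the advantage of $L^3$ is not quantified in [20]. The first example of [20], a Dirichlet integral plus a double well potential, is a good place to study both issues. If the Dirichlet integral carries a small weight $\varepsilon^2$, functions of low energy consist of two phases, separated by a layer of width $\varepsilon$, and minimization means moving this layer. So we ask: *by which law does cubic regularization move an interface, and how many iterations does it need?*

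The $L^2$ gradient flow leads to motion by mean curvature [13]. A rough calculation suggests a different answer here. Displacing a layer of mean curvature $H$ by $\varepsilon\sigma$ gains energy of order $\varepsilon^2H\sigma$ per unit area, while the $L^3$ term charges $\omega\varepsilon|\sigma|^3$. The best displacement is thus of order $\varepsilon^{3/2}\sqrt{H/\omega}$.

We prove that this is correct, in the periodic setting and for fixed $\omega>24$. With time step $\varepsilon^{3/2}$ the iterates converge to the level set flow with inward normal velocity $V$ given by

$$\tfrac{2\sqrt2}{5}\,\omega\,|V|V=H$$

(Theorem 4.3). The steps may be global model minimizers, starting from any continuous function with values in $[-1,1]$. If the initial guess is close to the pure phases away from the interface, they may be arbitrary stationary points of the model, computed up to a uniform residual $o(\varepsilon)$.

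As a consequence, for exact steps and a wide range of tolerances we obtain the iteration count with its leading constant. It is the extinction time of the flow times $\varepsilon^{-3/2}$, whenever that time is well defined (Theorem 4.4). If the energy norm is used instead, with a parameter for which the model majorizes the functional, a droplet survives for at least $c\,\varepsilon^{-7/4}$ iterations in the plane and $c\,\varepsilon^{-2}$ in space (Proposition 4.5). Our proof also covers the third order method of [5] with an $L^4$ term and $\omega>36$. Its limit in the plane is the affine curve shortening flow [19].

The closest earlier work concerns first order methods for this energy. Dondl, Onwunta, Striet, and Wojtowytsch [12] find that convex-concave splitting advances mean curvature flow by a time of order $\varepsilon^2$ per step, analytically for special potentials and numerically for the quartic one. For momentum methods a limit is derived formally in [1]. Flows by powers of the curvature have been obtained from minimizing movements of sets [3, 10] and, by formal expansions, from a time-fractional Allen–Cahn equation [11]. We are not aware of an earlier sharp interface limit for a regularized Newton method.

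Our proof rests on the fact that a pointwise cubic term makes the equation for the step monotone in the previous iterate. Taylor polynomials corrected by a pointwise power have been used in this way for monotone iterations for ordinary differential equations [7]. Since the model is non-convex and may have many stationary points, monotonicity alone gives no comparison principle. We replace comparison by a sliding argument (cf. [4]) and then follow the approach to front propagation of Barles and Souganidis [2].

Section 2 introduces the method and the limit equation, Section 3 studies single steps, and Section 4 contains the convergence theory. We count outer iterations in function space. The cost of a step, spatial discretization, and update rules that let $\omega$ become small are not treated.

## 2 Analytic framework

### 2.1 The energy and its models

Let $d\ge2$ and $\mathbb T=\mathbb R^d/\mathbb Z^d$. Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R^d$. We consider

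$$f(u):=\int_{\mathbb T}\frac{\varepsilon^2}{2}|\nabla u|^2+W(u)\,dx,\qquad W(u):=(u^2-1)^2,$$

and write $f'(u)=-\varepsilon^2\Delta u+W'(u)$. Throughout, we fix an order and a regularization parameter,

$$p\in\{2,3\},\qquad \omega>12p.$$

The model at $u\in L^\infty$ is defined for $w\in X:=H^1\cap L^{p+1}$ by

$$M_u(w):=\int_{\mathbb T}\frac{\varepsilon^2}{2}|\nabla w|^2+G(w,u)\,dx,$$

$$G(w,u):=\sum_{j=0}^p\frac{W^{(j)}(u)}{j!}(w-u)^j+\frac{\omega}{(p+1)!}|w-u|^{p+1}.$$

For $p=2$ this is the cubic model of [20, Section 2.2.2] with $R=\|\cdot\|_{L^3}^3$. The bound $24$ is the Lipschitz constant of $W''$ on $[-1,1]$.

With $[a]^\alpha:=|a|^\alpha\operatorname{sign}a$, a direct computation gives

$$g(w,u):=\partial_wG(w,u)=W'(w)+E(w,w-u),\tag{1}$$

where

$$\begin{aligned}
p=2:&\quad E(w,v)=e(w,v)+8v^3,& e(w,v)&:=\tfrac\omega2[v]^2-12wv^2,\\
p=3:&\quad E(w,v)=e(w,v),& e(w,v)&:=\tfrac{\omega-24}{6}v^3 .
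\end{aligned}$$

For $|w|\le1$ the function $e(w,\cdot)$ is non-decreasing and positively homogeneous of degree $p$. Moreover, $g(-w,-u)=-g(w,u)$. Hence every statement about the phase $-1$ has a counterpart for the phase $+1$, and we only prove the former.

### 2.2 Assumptions on steps and initial data

**Definition 2.1.** Let $\rho\ge0$. We call $w\in X$ a *$\rho$-step from $u$* if, in the weak sense,

$$-\varepsilon^2\Delta w+g(w,u)=\xi\quad\text{for some }\xi\text{ with }\|\xi\|_{L^\infty}\le\rho .$$

A $0$-step is called *exact*.

Since $G(w,u)\ge c|w|^{p+1}-C$ for bounded $u$, the direct method yields a global minimizer of $M_u$, and this is an exact step. Further, $u$ is a $\rho$-step from itself if $\|f'(u)\|_{L^\infty}\le\rho$.

We let $\varepsilon\to0$ along an arbitrary sequence. For each $\varepsilon$ we consider iterates $u_0,u_1,\dots$ such that

$$|u_0|\le1,\qquad u_{k+1}\text{ is a }\rho\text{-step from }u_k,\qquad \rho=o(\varepsilon).\tag{2}$$

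The dependence of $u_k$ and $\rho$ on $\varepsilon$ is suppressed. Constants $c,C>0$ are independent of $\varepsilon$ and $k$.

**Assumption 2.2.** Let $\Phi_0\in C(\mathbb T)$. In addition to (2), one of the following holds:

(A) $u_0\to\operatorname{sign}\Phi_0$ locally uniformly on $\{\Phi_0\ne0\}$.

(B) $u_0=\Phi_0$, and each $u_{k+1}$ is a global minimizer of $M_{u_k}$. Here we set $\rho=0$.

We attach times to the iterates by

$$\tau:=\varepsilon^{1+1/p},\qquad t_k:=k\tau,\qquad u^\varepsilon(x,t):=u_k(x)\quad\text{for }t_k\le t<t_{k+1}.$$

### 2.3 The limit equation

Set

$$\kappa:=\frac{2\sqrt2}{5}\,\omega\quad(p=2),\qquad \kappa:=\frac{8}{35}(\omega-24)\quad(p=3).$$

Let $H$ denote the sum of the principal curvatures, positive for balls. The level set formulation of the law $\kappa[V]^p=H$ is

$$\Phi_t=F(\nabla\Phi,D^2\Phi),\qquad\Phi(\cdot,0)=\Phi_0,\tag{3}$$

$$F(\xi,Y):=\kappa^{-1/p}|\xi|^{1-1/p}\Big[\operatorname{tr}Y-\frac{Y\xi\cdot\xi}{|\xi|^2}\Big]^{1/p},\qquad F(0,Y):=0.$$

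The function $F$ is continuous, non-decreasing in $Y$, and geometric. We use the following standard facts about such equations [9], [14, Chapters 3 and 4]:

- Problem (3) has a unique viscosity solution $\Phi\in C(\mathbb T\times[0,\infty))$.
- A bounded upper semi-continuous subsolution that is $\le\Phi_0$ at $t=0$ is $\le\Phi$ for all times.
- Continuous non-decreasing functions of solutions are solutions. The sets $\{\Phi>0\}$ and $\{\Phi<0\}$ depend only on $\operatorname{sign}\Phi_0$.

The function $t\mapsto\max_x\Phi(x,t)$ is continuous and non-increasing. We call $T\in(0,\infty)$ the *extinction time* if this function is positive for $t<T$ and negative for $t>T$.

**Example 2.3.** Let $\Phi_0$ be positive in $B_r(0)$, $r<1/2$, and negative in the rest of the unit cell outside $\overline{B_r(0)}$. Put $\lambda:=(1+\frac1p)\big(\frac{d-1}{\kappa}\big)^{1/p}$. The function $r^{1+1/p}-|x|^{1+1/p}-\lambda t$ solves the equation in (3) classically for $x\ne0$. At $x=0$ it is a subsolution, and no smooth function touches it from below. Its maximum with a negative constant close to zero extends to a periodic solution. Hence the extinction time is

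$$T=\frac{p}{p+1}\Big(\frac{\kappa}{d-1}\Big)^{1/p}r^{1+1/p}.$$

## 3 Properties of the steps

### 3.1 Monotonicity

Let $\gamma:=\min\{2,\omega/24\}>1$ and $I:=[-\gamma,\gamma]$. With $v=w-u$ we have $\partial_ug=24uv-\omega|v|$ for $p=2$, and $\partial_ug=-\frac{\omega-24}{2}v^2$ for $p=3$. Thus

$$g(w,\cdot)\text{ is non-increasing on }I\text{ for every }w\in\mathbb R.\tag{4}$$

This is where the pointwise form of the regularization term enters.

Next, $\partial_wg=W''(u)+\omega|v|$ for $p=2$, while for $p=3$

$$\partial_wg=W''(u)+24uv+\tfrac\omega2v^2\ge W''(u)-288u^2/\omega .$$

Since $W''(\pm1)=8$ and $\omega>12p$, there are $c_1>0$ and $\delta_1\in(0,\gamma-1]$ with

$$\partial_wg(w,u)\ge c_1\quad\text{for all }w\in\mathbb R,\ \big||u|-1\big|\le\delta_1.\tag{5}$$

From now on $\varepsilon$ is so small that $\rho\le\delta_1$.

**Lemma 3.1.** *If $|u|\le1+\rho$, then every $\rho$-step $w$ from $u$ belongs to $C^1(\mathbb T)$ and satisfies $|w|\le1+\rho$.*

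*Proof.* On the set $\{w>1+\rho\}$ we obtain from (4) and (5)

$$g(w,u)\ge g(w,1+\rho)>W'(1+\rho)\ge\rho .$$

Testing the step equation with $(w-1-\rho)^+$ shows that this set has measure zero. The lower bound follows by symmetry. Hence $\Delta w\in L^\infty$, and $w\in C^1$. □

Thus all iterates satisfy $|u_k|\le1+\rho$. In the rest of this section $u$ satisfies this bound, and $w$ is a $\rho$-step from $u$.

**Lemma 3.2.** *Near a point $x_0$ let $\bar w$ be of class $C^2$, and let $\bar u$ be continuous with values in $I$ and $u\le\bar u$ a.e. If $w-\bar w$ has a local maximum at $x_0$, then*

$$-\varepsilon^2\Delta\bar w(x_0)+g(w(x_0),\bar u(x_0))\le\rho .$$

*Proof.* By (4), near $x_0$ we have

$$\varepsilon^2\Delta(w-\bar w)\ge g(w,\bar u)-\rho-\varepsilon^2\Delta\bar w\quad\text{a.e.}$$

The right hand side is continuous. If it were positive at $x_0$, then $w-\bar w$ would be strictly subharmonic near $x_0$, and could not have a local maximum there. □

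### 3.2 Behaviour close to a well

The following is a localized form of quadratic convergence.

**Lemma 3.3.** *There are $C_0\ge1$ and $\delta_0\in(0,\delta_1]$ with $C_0\delta_0\le1/4$ such that the following holds for $0\le\delta\le\delta_0$ and $\ell>0$. If $u\le-1+\delta$ a.e. in $B_\ell(x_1)$, then*

$$w(x_1)\le-1+C_0(\delta^2+\rho+\varepsilon^2/\ell^2).$$

*Proof.* We may assume $w(x_1)>-1$. Let $\bar w(x):=3|x-x_1|^2/\ell^2$. Since $w\le2$, the maximum of $w-\bar w$ over $\overline{B_\ell(x_1)}$ is attained at an interior point $x_0$, and $w(x_0)\ge w(x_1)$. Lemma 3.2, (5), and (1) yield

$$\rho+6d\,\varepsilon^2/\ell^2\ge g(w(x_0),-1+\delta)\ge E(-1,-\delta)+c_1(w(x_1)+1).$$

Since $|E(-1,-\delta)|\le C\delta^2$ for $\delta\le\delta_1$, this determines $C_0$. Then we choose $\delta_0$. □

Define

$$n_\varepsilon:=\lceil2\log_2(1/\varepsilon)\rceil,\qquad\delta_\varepsilon:=4C_0(\rho+\varepsilon^{3/2}).$$

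Note that $n_\varepsilon\tau\to0$ and $\delta_\varepsilon=o(\varepsilon)$.

**Corollary 3.4.** *Let $r>0$, and let $\varepsilon$ be small, depending on $r$. If $u_k\le-1+\delta_0$ a.e. in $B_{2r}(x_0)$, then $u_{k+n_\varepsilon}\le-1+\delta_\varepsilon$ in $B_r(x_0)$.*

*Proof.* Apply Lemma 3.3 with $\ell=\varepsilon^{1/4}$. In each step a bound $\delta\in[\delta_\varepsilon,\delta_0]$ is replaced by $\max\{\delta/2,\delta_\varepsilon\}$, and the radius shrinks by $\ell$. For small $\varepsilon$ we have $n_\varepsilon\ell\le r$ and $2^{-n_\varepsilon}\delta_0\le\delta_\varepsilon$. □

### 3.3 Generation of phases

Away from the wells the various stationary points of the model may point in different directions. We show that global minimizers choose the nearer well. For $\bar u\in(-1,0)$ let $m(\bar u)$ be the largest global minimizer of $G(\cdot,\bar u)$ on $\mathbb R$.

**Lemma 3.5.** *Let $\bar u\in(-1,0)$. Then $m(\bar u)<\bar u$. Further, let $b>m(\bar u)$ and $0<r<1/4$, and let $\varepsilon$ be small, depending on $\bar u,b,r$. If $|u|\le1$ and $u\le\bar u$ a.e. in $B_{2r}(x_0)$, then every global minimizer $w$ of $M_u$ satisfies $w\le b$ in $B_r(x_0)$.*

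*Proof.* Write $\bar G:=G(\cdot,\bar u)$ and $m:=m(\bar u)$. We have $\bar G'(\bar u)=W'(\bar u)>0$. For $p=2$,

$$\bar G(\bar u+t)-\bar G(\bar u-t)=2W'(\bar u)t>0\quad\text{for }t>0 .$$

For $p=3$ we have $\bar G(y)=W(y)+\frac{\omega-24}{24}(y-\bar u)^4$. Hence $\bar G'>0$ on $[\bar u,0]$, and $\bar G(-y)<\bar G(y)$ for $y>0$. In both cases $m<\bar u$.

Near $m$ the function $\bar G$ is a non-constant polynomial, and $m$ is its largest global minimizer. So there is $b'\in(m,\min\{b,0\})$ with $\bar G'(b')>0$ and $\bar G>\bar G(b')$ on $(b',\infty)$. Consequently,

$$cy\le\bar G(b'+y)-\bar G(b')\le Cy\qquad\text{for }0\le y\le1-b'.\tag{6}$$

Let $y:=(w-b')^+$ and $0<s\le2r-\varepsilon$. Let $\zeta$ be the radial function that equals $1$ in $B_s(x_0)$, vanishes outside $B_{s+\varepsilon}(x_0)$, and is linear in between. We compare $w$ with $\tilde w:=w-\zeta y\le w$. By (4),

$$G(w,u)-G(\tilde w,u)\ge\bar G(w)-\bar G(\tilde w).$$

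Thus minimality of $w$ and (6) give

$$\int_{B_{s+\varepsilon}}\frac{\varepsilon^2}2|\nabla y|^2+cy\,dx\le\int_{B_{s+\varepsilon}}\frac{\varepsilon^2}2\big|\nabla((1-\zeta)y)\big|^2+C(1-\zeta)y\,dx .$$

Now we use hole filling [22]. Put $J(s):=\int_{B_s}\varepsilon^2|\nabla y|^2+y\,dx$. Since $y^2\le Cy$ and $\varepsilon|\nabla\zeta|\le1$, we get $J(s)\le C(J(s+\varepsilon)-J(s))$. That is, $J(s)\le\vartheta J(s+\varepsilon)$ with a fixed $\vartheta<1$. From $M_u(w)\le M_u(0)\le C$ we obtain $J(2r)\le C$, and hence

$$J(3r/2)\le Ce^{-c/\varepsilon}.$$

On the other hand, $|w|\le1$ and $\varepsilon^2|\Delta w|\le C$ imply $|\nabla w|\le C/\varepsilon$. If $w>b$ at some point of $B_r(x_0)$, then $J(3r/2)\ge c\,\varepsilon^d$. This is impossible for small $\varepsilon$. □

Besides (2), the convergence proof will use only the following property.

**Condition 3.6.** *For each $x_0$ with $\Phi_0(x_0)\ne0$ there are $n\ge0$ and $r>0$, independent of $\varepsilon$, such that for all small $\varepsilon$*

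$$\operatorname{sign}\Phi_0(x_0)\cdot u_n\ge1-\delta_0\quad\text{a.e. in }B_r(x_0).$$

**Proposition 3.7.** *Assumption 2.2 implies Condition 3.6.*

*Proof.* In case (A) take $n=0$. In case (B) let $\Phi_0(x_0)<0$. Let $\mathcal B$ be the set of all $b\in(-1,0)$ for which there are $n,r$ such that $u_n\le b$ in $B_r(x_0)$ for all small $\varepsilon$. This set is not empty, and we have to show that $b_*:=\inf\mathcal B$ equals $-1$.

Assume $b_*>-1$, and take $b_j\in\mathcal B$ with $b_j\to b_*$. The numbers $m(b_j)$ are bounded, and their accumulation points minimize $G(\cdot,b_*)$. Hence $\limsup m(b_j)\le m(b_*)<b_*$. For large $j$, Lemma 3.5 with $\bar u=b_j$ then produces an element of $\mathcal B$ below $b_*$, a contradiction. □

### 3.4 Acceptance of steps

Let $p=2$, $d\le3$, and $u_0\in H^1$. We check that the iteration with global minimizers is an instance of [20, Algorithm 3.1], with the primary norm

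$$\|v\|_\varepsilon^2:=\varepsilon^2\|\nabla v\|_{L^2}^2+\|v\|_{L^2}^2 .$$

This observation is not used in the proofs below.

All iterates have values in $[-1,1]$, where $G(w,u)\ge W(w)$. So the actual decrease is at least the predicted one. Every step is accepted, and the example update of [20, Section 3.4] leaves $\omega$ unchanged.

A global minimizer satisfies the unmodified Cauchy decrease condition, and the modification is never switched on if $C_{\rm mod}>4\omega$. Indeed, the direction of steepest descent

$$s=-u-(1-\varepsilon^2\Delta)^{-1}(W'(u)-u)$$

satisfies $|s|\le4$. For the Cauchy step $\lambda s$, the quotient that is compared with $C_{\rm mod}$ is therefore

$$y=\omega\lambda\|s\|_{L^3}^3/\|s\|_\varepsilon^2\le4\omega\lambda .$$

Directional minimality and $W''\ge-4$ give $\lambda(y/2-4)\le1$. Thus $y\le10$ or $\lambda<1$, and in both cases $y\le4\omega$.

## 4 Convergence theory

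In this section up to Theorem 4.4 we assume (2). We first construct barriers, then pass to the limit, and finally count iterations.

### 4.1 Barriers

The one-dimensional transition profile $q(z):=\tanh(\sqrt2z)$ satisfies

$$q''=W'(q),\qquad q'=\sqrt2(1-q^2),\qquad W''(q)=8-6\sqrt2\,q'.$$

Substituting $q$ as the variable of integration, we find

$$\int_{\mathbb R}q'^2=\frac{4\sqrt2}{3},\qquad\int_{\mathbb R}q'^3=\frac{32}{15},\qquad\int_{\mathbb R}q'^4=\frac{64\sqrt2}{35},\qquad\int_{\mathbb R}q\,q'^3=0 .$$

Fix a speed $a\in\mathbb R$ and a margin $\beta>0$. The constant $\kappa$ was chosen such that

$$h:=\kappa[a]^pq'-e(q,aq')\qquad\text{satisfies}\qquad\int_{\mathbb R}hq'=0 .$$

Since $|h|\le Cq'$, and $q'(y)$ is comparable to $e^{-2\sqrt2|y|}$, it follows that $\big|\int_{-\infty}^yhq'\big|\le Cq'(y)^2$. Hence

$$P(z):=-q'(z)\int_0^z\frac1{q'(y)^2}\Big(\int_{-\infty}^yhq'\Big)dy$$

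satisfies

$$-P''+W''(q)P=h,\qquad|P|+|P'|+|P''|\le C(1+|z|)q'.$$

We define

$$\nu:=\frac{\beta}{6\sqrt2},\qquad Q(z):=q(z)+\varepsilon(P(z)+\nu),$$

so that $\beta q'+\nu W''(q)=8\nu$.

For small $\varepsilon$ the function $Q$ has values in $I$, and $Q>-1+\nu\varepsilon/2$. To see the latter, note that $|P|\le\nu/2$ outside a bounded interval, while $q+1\ge c$ on that interval. Moreover, for fixed $\eta>0$ we have $Q(z)=\pm1+\nu\varepsilon+o(\varepsilon)$ uniformly for $\pm z\ge\eta/\varepsilon$.

For functions $u$ and $\phi$ we write

$$u\prec\phi\text{ at }x\quad:\Longleftrightarrow\quad u(x)<Q(z)\text{ for all }z\ge\phi(x)/\varepsilon .$$

For fixed $\eta>0$ and small $\varepsilon$, the properties of $Q$ and the bound $u_k\le1+\rho$ show:

$$u_k(x)\le-1+\nu\varepsilon/2\ \text{ or }\ \phi(x)\ge\eta\quad\Longrightarrow\quad u_k\prec\phi\text{ at }x,\tag{7}$$

$$u_k\prec\phi\text{ at }x\ \text{ and }\ \phi(x)\le-\eta\quad\Longrightarrow\quad u_k(x)\le-1+2\nu\varepsilon .\tag{8}$$

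The relation $\prec$ compares $u$ with a whole family of translated profiles. This is what allows us to slide.

**Lemma 4.1.** *Let $D\subset\mathbb R^d$ be bounded and open. Let $\phi$ be smooth near $\overline D\times[t',t'']$ and satisfy on this set*

$$|\nabla\phi|=1,\qquad\phi_t\ge a,\qquad\Delta\phi\le\kappa[a]^p-\beta.\tag{9}$$

*Then the following holds for small $\varepsilon$ and all $k\ge1$ with $t_k,t_{k+1}\in[t',t'']$. If $u_k\prec\phi(\cdot,t_k)$ in $D$ and $u_{k+1}\prec\phi(\cdot,t_{k+1})$ on $\partial D$, then $u_{k+1}\prec\phi(\cdot,t_{k+1})$ in $\overline D$.*

*Proof.* For $\theta\ge0$ define

$$\bar u_\theta:=Q\Big(\frac{\phi(\cdot,t_k)+\theta}{\varepsilon}\Big),\qquad\bar w_\theta:=Q\Big(\frac{\phi(\cdot,t_{k+1})+\theta}{\varepsilon}\Big).$$

Fix $x\in\overline D$ and write $\bar w_\theta(x)=Q(z)$ with $z=(\phi(x,t_{k+1})+\theta)/\varepsilon$. Below, $q$, $h$, $Q$ and their derivatives are evaluated at $z$. All error terms are uniform in $x$, $\theta$, and $k$.

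Since $\tau/\varepsilon=\varepsilon^{1/p}$, we have

$$\bar u_\theta(x)=Q(z-\varepsilon^{1/p}\tilde a),\qquad\tilde a:=\frac{\phi(x,t_{k+1})-\phi(x,t_k)}{\tau}\in[a,C].$$

Thus $\bar w_\theta-\bar u_\theta=\varepsilon^{1/p}\tilde aq'+O(\varepsilon^{2/p})$. Homogeneity, local Lipschitz continuity, and monotonicity of $e$ yield

$$E(\bar w_\theta,\bar w_\theta-\bar u_\theta)=\varepsilon\,e(q,\tilde aq')+O(\varepsilon^{1+1/p})\ge\varepsilon\,e(q,aq')-C\varepsilon^{1+1/p}.$$

Since $|\nabla\phi|=1$, we also have

$$\begin{aligned}-\varepsilon^2\Delta\bar w_\theta+W'(\bar w_\theta)&=-Q''-\varepsilon Q'\Delta\phi+W'(Q)\\&=\varepsilon\big(h+\nu W''(q)-q'\Delta\phi\big)+O(\varepsilon^2).\end{aligned}$$

We add these two relations and use (1), the definition of $h$, and (9). For small $\varepsilon$ this gives

$$\begin{aligned}-\varepsilon^2\Delta\bar w_\theta+g(\bar w_\theta,\bar u_\theta)&\ge\varepsilon\big(\beta q'+\nu W''(q)\big)-C\varepsilon^{1+1/p}\\&=8\nu\varepsilon-C\varepsilon^{1+1/p}>\rho.\end{aligned}\tag{10}$$

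For large $\theta$ we have $\bar w_\theta>1+\rho\ge u_{k+1}$ on $\overline D$. If the assertion fails, there is thus a largest $\theta\ge0$ with $\max_{\overline D}(u_{k+1}-\bar w_\theta)\ge0$. For this $\theta$ the maximum equals zero. By the hypothesis on $\partial D$ it is attained at some $x_0\in D$. By the other hypothesis, $u_k\le\bar u_\theta$ in $D$. Now Lemma 3.2 at $x_0$ contradicts (10). □

As a first application we show that a ball of one phase persists for a time of order $r^{1+1/p}$.

**Lemma 4.2.** *There is $c_2>0$ such that the following holds for each $r>0$ and all small $\varepsilon$, depending on $r$. If $u_k\le-1+\delta_0$ a.e. in $B_r(x_0)$, then*

$$u_j\le-1+\delta_0\ \text{ in }B_{r/10}(x_0)\qquad\text{for }k+n_\varepsilon\le j\le k+c_2r^{1+1/p}/\tau .$$

*Proof.* Put $s:=r/10$ and $k':=k+n_\varepsilon$. All balls are centered at $x_0$. Choose $a>0$ with $\kappa a^p=d/s$, and let $\beta:=1/s$. The function

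$$\phi(x,t):=|x-x_0|-4s+a(t-t_{k'})$$

satisfies (9) on the closure of the annulus $D:=B_{5s}\setminus\overline{B_s}$. We consider the times

$$0\le t-t_{k'}\le s/a=:c_2r^{1+1/p}.$$

For these, $\phi\ge s$ on $\partial B_{5s}$, and $\phi\le-s$ in $B_{2s}$. The smallness of $\varepsilon$ required in Lemma 4.1 does not depend on the translation by $(x_0,t_{k'})$.

We claim that $u_j\prec\phi(\cdot,t_j)$ in $\overline{B_{5s}}$ for all $t_j$ in this interval. For $j=k'$ this follows from Corollary 3.4 and (7). If it holds for $j$, then $u_j\le-1+2\nu\varepsilon$ in $B_{2s}$ by (8). Lemma 3.3 with $\ell=s$ gives $u_{j+1}\le-1+o(\varepsilon)$ in $\overline{B_s}$. By (7) we obtain $u_{j+1}\prec\phi(\cdot,t_{j+1})$ in $\overline{B_s}$ and on $\partial B_{5s}$. Lemma 4.1 extends this to $\overline D$, which proves the claim. The assertion now follows from (8). □

### 4.2 Convergence to the level set flow

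We can now prove our main result.

**Theorem 4.3.** *Let $p\in\{2,3\}$ and $\omega>12p$ be fixed. Suppose that Assumption 2.2 holds or, more generally, that (2) and Condition 3.6 hold. Let $\Phi$ solve (3). Then*

$$|u^\varepsilon-\operatorname{sign}\Phi|=o(\varepsilon)$$

*uniformly on compact subsets of $\{(x,t):t>0,\ \Phi(x,t)\ne0\}$.*

*Proof.* Let $\mathcal N$ be the set of points in $\mathbb T\times(0,\infty)$ that have a neighborhood on which $u^\varepsilon\le-1+\delta_0$ for all small $\varepsilon$. This set is open. By Corollary 3.4 and $n_\varepsilon\tau\to0$,

$$u^\varepsilon\le-1+\delta_\varepsilon\quad\text{on each compact subset of }\mathcal N,\text{ for small }\varepsilon.\tag{11}$$

Since $u^\varepsilon\ge-1-\rho$, and by symmetry, it suffices to show that $\{t>0,\ \Phi<0\}\subset\mathcal N$.

For $t>0$ let $\chi$ be the indicator function of the complement of $\mathcal N$. Let $\chi(\cdot,0)$ be the indicator function of $\{\Phi_0\ge0\}$. If $\Phi_0(x_0)<0$, then Condition 3.6 and Lemma 4.2 show that $\mathcal N$ contains $B_{r/10}(x_0)\times(0,c_2r^{1+1/p})$ for some $r>0$. Hence $\chi$ is upper semi-continuous on $\mathbb T\times[0,\infty)$.

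We show that $\chi$ is a viscosity subsolution. Let $\varphi$ be smooth, and let $\chi-\varphi$ have a local maximum at $(x_0,t_0)$ with $t_0>0$. We may assume that the maximum is strict and that $\varphi(x_0,t_0)=0$. We have to verify

$$\varphi_t\le F(\nabla\varphi,D^2\varphi)\quad\text{at }(x_0,t_0).\tag{12}$$

If $(x_0,t_0)\in\mathcal N$, then $\varphi$ has a local minimum there, and both sides vanish. So let $(x_0,t_0)\notin\mathcal N$. Then, in a neighborhood of this point,

$$\{\varphi\le0\}\setminus\{(x_0,t_0)\}\subset\mathcal N.\tag{13}$$

We assume that (12) fails. In Steps 1 and 2 we derive the contradiction $(x_0,t_0)\in\mathcal N$.

*Step 1: $\nabla\varphi(x_0,t_0)=0$.* Then $\varphi_t(x_0,t_0)>0$. By Taylor expansion there is $c>0$ such that, for all small $s>0$, we have $\varphi\le0$ on $\overline{B_{c\sqrt s}(x_0)}\times\{t_0-s\}$. By (13) this is a compact subset of $\mathcal N$. Since $1+1/p<2$, we can fix $s$ so small that

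$$c_2(c\sqrt s)^{1+1/p}>s .$$

Lemma 4.2 with $r=c\sqrt s$ and $k=\lfloor(t_0-s)/\tau\rfloor$ yields $(x_0,t_0)\in\mathcal N$.

*Step 2: $\nabla\varphi(x_0,t_0)\ne0$.* Near $(x_0,t_0)$ let $\phi(\cdot,t)$ be the signed distance to $\{\varphi(\cdot,t)=0\}$, with the sign of $\varphi$. This function is smooth, and $|\nabla\phi|=1$. At $(x_0,t_0)$ we have

$$\phi_t=\frac{\varphi_t}{|\nabla\varphi|},\qquad\Delta\phi=\operatorname{div}\frac{\nabla\varphi}{|\nabla\varphi|}.$$

So the failure of (12) means $\kappa[\phi_t]^p>\Delta\phi$ at this point. By continuity there are $a\in\mathbb R$, $\beta>0$, and $r>0$ such that (9) and (13) hold on

$$Z:=\overline{B_{2r}(x_0)}\times[t_0-2r,t_0+2r].$$

Let $Z':=Z\setminus\big(B_r(x_0)\times(t_0-r,t_0+r)\big)$. By (13), $\phi$ is positive on the compact set $Z'\setminus\mathcal N$. Thus there is $\eta>0$ such that $Z'\cap\{\phi\le3\eta\}$ is a compact subset of $\mathcal N$. On this subset (11) holds, and on the rest of $Z'$ we have $\phi-2\eta\ge\eta$. By (7), for small $\varepsilon$,

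$$u_k\prec\phi(\cdot,t_k)-2\eta\ \text{ at }x\tag{14}$$

whenever $(x,t_k)\in Z'$.

The set $Z'$ contains the lateral boundary of $Z$, and the whole slice of $Z$ at the first time $t_k\ge t_0-2r$. Hence Lemma 4.1, applied inductively to $\phi-2\eta$ and $D=B_{2r}(x_0)$, gives (14) for all $(x,t_k)\in Z$. Near $(x_0,t_0)$ we have $\phi-2\eta\le-\eta$. So (8) shows that $u^\varepsilon\le-1+2\nu\varepsilon$ on a fixed neighborhood of $(x_0,t_0)$. Again $(x_0,t_0)\in\mathcal N$.

*Step 3: comparison.* Let $A>\max|\Phi_0|$. Since $F$ is positively homogeneous of degree one in $(\xi,Y)$, the function $A(\chi-1)$ is a subsolution as well. At $t=0$ it is $\le\Phi_0$. Therefore $A(\chi-1)\le\Phi$ everywhere, and $\chi=0$ wherever $\Phi<0$. □

As usual for level set flows, nothing is asserted on $\{\Phi=0\}$, which may have interior points.

The condition $\rho=o(\varepsilon)$ cannot be relaxed to $O(\varepsilon)$. Let $\psi$ be a smooth function that is the signed distance to a sphere near that sphere, and has no other zeros. Then $u=q(\psi/\varepsilon)$ satisfies $\|f'(u)\|_{L^\infty}\le C\varepsilon$. So the constant sequence $u_k=u$ consists of $C\varepsilon$-steps, and it does not move.

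### 4.3 The number of iterations

We stop the iteration as soon as the derivative is small:

$$N_\varepsilon:=\min\{k\ge1:\|f'(u_k)\|_{L^\infty}\le\mathrm{TOL}_\varepsilon\}.$$

We have to exclude that this happens while an interface is still present. Here it pays off that Theorem 4.3 admits inexact steps.

**Theorem 4.4.** *Let $p\in\{2,3\}$ and $\omega>12p$ be fixed. Suppose that Assumption 2.2 holds with exact steps, and that $\Phi$ has an extinction time $T$. If*

$$0<\mathrm{TOL}_\varepsilon=o(\varepsilon),\qquad\log\log(1/\mathrm{TOL}_\varepsilon)=o(\varepsilon^{-1-1/p}),$$

*then*

$$N_\varepsilon=(T+o(1))\,\varepsilon^{-1-1/p}.$$

*Proof.* *Upper bound.* Let $t>T$, $k:=\lfloor t/\tau\rfloor$, and $d_j:=\|u_j+1\|_{L^\infty}$. By Theorem 4.3, $d_k\le\delta_0$ for small $\varepsilon$. Since $u_j\ge-1$, Lemma 3.3 with $\rho=0$ and $\ell\to\infty$ gives $d_{j+1}\le C_0d_j^2$ for $j\ge k$. By (1),

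$$\|f'(u_{j+1})\|_{L^\infty}=\|E(u_{j+1},u_{j+1}-u_j)\|_{L^\infty}\le Cd_j^2 .$$

Hence $N_\varepsilon\le t/\tau+C+\log_2\log_2(1/\mathrm{TOL}_\varepsilon)$, and $\limsup N_\varepsilon\tau\le T$.

*Lower bound.* Assume that $N_\varepsilon\tau\to t_*<T$ along a subsequence. We may suppose that either $N_\varepsilon\to\infty$, or $N_\varepsilon=N$ is constant. The stopped sequence

$$\tilde u_k:=u_{\min\{k,N_\varepsilon\}}$$

satisfies (2) with $\rho=\mathrm{TOL}_\varepsilon$. It inherits Condition 3.6 in case (A), where $n=0$, and also if $N_\varepsilon\to\infty$.

It remains to check Condition 3.6 in case (B) with constant $N$. Let $\Phi_0(x_0)<0$. Applying Lemma 3.5 $N$ times, we find $b<0$ and $r>0$ with $u_N\le b$ in $B_{2r}(x_0)$ for small $\varepsilon$. Let $x_1\in B_r(x_0)$ with $u_N(x_1)>-1$. Let $x_2$ maximize $u_N-3|x-x_1|^2/r^2$ over $\overline{B_r(x_1)}$. This is an interior point, and Lemma 3.2 with $\bar u=u=w=u_N$ gives

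$$W'(u_N(x_2))\le\mathrm{TOL}_\varepsilon+6d\,\varepsilon^2/r^2 .$$

We have $u_N(x_1)\le u_N(x_2)\le b$, and $W'>0$ on $(-1,b]$. It follows that $u_N\le-1+o(1)$ in $B_r(x_0)$, as required.

Thus Theorem 4.3 applies to $\tilde u_k$. Choose $t_*<t'<T<t''$. For small $\varepsilon$ the stopped iterate at both times $t'$ and $t''$ is $u_{N_\varepsilon}$. This function converges to $1$ at a point where $\Phi(\cdot,t')>0$. It also converges to $-1$ uniformly, because $\Phi(\cdot,t'')<0$. This is a contradiction. □

By Example 2.3, cubic regularization removes a spherical droplet of radius $r<1/2$ in

$$N_\varepsilon=\Big(\frac23\sqrt{\frac{2\sqrt2\,\omega}{5(d-1)}}+o(1)\Big)\Big(\frac r\varepsilon\Big)^{3/2}$$

iterations. For $p=3$ and $d=2$, equation (3) is invariant under area preserving linear maps. So for an elliptic droplet inside the unit cell, the leading term of $N_\varepsilon$ depends only on its area.

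### 4.4 Comparison with other regularization terms

Finally, we return to the choice between $L^3$ and the energy norm $\|\cdot\|_\varepsilon$ of Section 3.4. After stretching the torus by $1/\varepsilon$, the latter is a multiple of the standard $H^1$-norm.

We compare both in the regime where the model is an upper bound of $f$ on functions with values in $[-1,1]$. For $L^3$ this holds if $\omega\ge24$. For $R=\|\cdot\|_\varepsilon^3$, take $u=0$ and let $v$ be a bump of height one and width $\varepsilon$. The Taylor remainder $\int v^4$ is of order $\varepsilon^d$, while $R(v)$ is of order $\varepsilon^{3d/2}$. So we need $\omega\ge c\,\varepsilon^{-d/2}$.

Every accepted step $v_k=u_{k+1}-u_k$ of [20, Algorithm 3.1] satisfies

$$f(u_k)-f(u_{k+1})\ge\frac{\underline\eta}{12}\,\omega_kR_{u_k}(v_k)$$

by [20, (13) and (25)], where $\underline\eta>0$ is the acceptance threshold. The next result uses only an inequality of this type, and thus does not depend on how the steps are computed. Its proof follows the energy estimates of [6, 12].

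**Proposition 4.5.** *Let $(r,\alpha)=(3,0)$ or $(r,\alpha)=(2,d/2)$, and let $\varepsilon\le1$. Let $u_0,\dots,u_N\in H^1\cap L^4$ satisfy*

$$f(u_0)\le C\varepsilon,\qquad f(u_k)-f(u_{k+1})\ge c\,\varepsilon^{-\alpha}\|u_{k+1}-u_k\|_{L^r}^3 .$$

*Suppose that $\{u_0\ge\frac12,\ u_N\le-\frac12\}$ has measure at least $c$. Then there is $c'>0$, depending only on $c$, $C$, and $d$, such that*

$$N\ge c'\varepsilon^{-3/2}\quad\text{if }r=3,\qquad N\ge c'\varepsilon^{-(d+5)/4}\quad\text{if }r=2 .$$

*Proof.* Put $v_k:=u_{k+1}-u_k$. Summation gives $\sum_k\|v_k\|_{L^r}^3\le C\varepsilon^{1+\alpha}$. Since $(1+\alpha)/3\ge1/r$, we have in particular $\|v_k\|_{L^r}\le C\varepsilon^{1/r}$.

Let $\Psi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$, and let $S_k:=\{|u_k|\le\frac34\}$. Then $|S_k|\le Cf(u_k)\le C\varepsilon$, and pointwise

$$|\Psi(u_{k+1})-\Psi(u_k)|\le|v_k|\,\mathbf 1_{S_k}+(4|v_k|)^r .$$

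By the Hölder inequality,

$$\|\Psi(u_{k+1})-\Psi(u_k)\|_{L^1}\le C\varepsilon^{1-1/r}\|v_k\|_{L^r}.$$

Summing over $k$ and using the Hölder inequality once more, we obtain

$$c\le\|\Psi(u_N)-\Psi(u_0)\|_{L^1}\le C\varepsilon^{1-1/r}N^{2/3}\varepsilon^{(1+\alpha)/3}.$$

Hence $N\ge c'\varepsilon^{-(2-\frac{3}{2r}+\frac\alpha2)}$, which is the assertion in both cases. □

A droplet $u_0=q(\psi/\varepsilon)$ has energy $O(\varepsilon)$ and satisfies (A), so that both Theorem 4.4 and Proposition 4.5 apply to it. The case $r=3$ shows that no choice with $\omega_kR_{u_k}\ge c\|\cdot\|_{L^3}^3$ improves on the order $\varepsilon^{-3/2}$. The case $r=2$ shows that, as long as $\omega_k\ge c\,\varepsilon^{-d/2}$, the energy norm needs more iterations than $L^3$ by a factor of at least $c\,\varepsilon^{-(d-1)/4}$.
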